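# Quantum adiabatic optimization and random guessing at large clause size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how the energy reached by the quantum adiabatic algorithm depends on its run time, for random positive $K$-NAE-SAT with $M=x2^{K-1}N$ clauses. We fix $x>0$ and a large $K$, and let $N\to\infty$. Exponents and energy densities are obtained up to errors that vanish as $K\to\infty$. We prove that one run of duration $T$, with the transverse-field driver and the linear schedule, returns the same energy density as the best of $T$ uniformly random strings. In the satisfiable range $x<\ln 2$, a run therefore needs time $e^{xN}$ to find a solution with non-vanishing probability, and this time suffices to find a near-solution. One run with any monotone schedule, even a schedule tuned to the instance, does no better than $T^2$ guesses. The main tool is a two-sided Landau–Zener estimate for one level swept through a band of arbitrarily many interacting levels.

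## I. Introduction

The quantum adiabatic algorithm (QAA) [1] minimizes a function $E_\sigma$ of $N$ spins by slowly removing a transverse field. Its typical-case complexity is studied on ensembles of random constraint satisfaction problems with clause-to-variable ratio $\gamma=M/N$. When the run time is exponential in $N$, the quantity of interest is its exponent.

Smelyanskiy, Knysh and Morris [2] analyzed QAA on positive $K$-NAE-SAT and positive 1-in-$K$ SAT within an annealing approximation. They found a dynamic threshold beyond which the algorithm must tunnel between two macroscopic states. They sketched the exponent $\eta(\gamma)$ qualitatively, and remarked that at large $K$ one expects the cost $2^N$ of the random energy model. This leaves open the value of the exponent, and whether a finer description of the landscape could reveal a speedup.

First-order transitions and small gaps have since been found by replica, cavity and Monte Carlo calculations [3–5]. Bapst and Semerjian [6] used a Landau–Zener picture to compute residual energies at exponentially long times in mean-field ferromagnets. We follow that picture here. Rigorous square-root lower bounds are known for a projector driver, for scrambled cost functions and for the random energy model [7, 8], whose spectrum is described in [9]. Yan and Sinitsyn [10] solved an annealing protocol with a projector driver exactly and found the scaling of classical random search. These exact results all use a nonlocal driver or cost function. For sparse random problems, arguments based on locality reach logarithmic depth [11]. At large fixed interaction order, Kouraich, Manai and Warzel [12] proved that the equilibrium free energy approaches that of the quantum random energy model.

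We obtain matching upper and lower bounds for the real-time evolution on the NAE ensemble of [2], at large fixed $K$ and densities of order $2^K$. We know of no earlier such result for a random ensemble with bounded clause size. The lower bound has twice the exponent of a Grover-type bound, and the upper bound shows that it cannot be raised for approximate optimization.

Section II states the results. Section III treats the passage of a level through a band, without reference to a particular problem. Section IV lists the properties of the random landscape, which are proved in the Appendix. Section V constructs the metastable state, and Section VI follows the macroscopic variables. Section VII combines these steps, and Section VIII discusses their scope.

## II. Quantum Adiabatic Evolution on Positive $K$-NAE-SAT

An instance consists of $M=\lfloor x2^{K-1}N\rfloor$ independent uniform $K$-tuples of indices, with $N$ even. The energy $E_\sigma$ counts the tuples on which $\sigma\in\{\pm1\}^N$ is constant. "With high probability" (whp) refers to the instance as $N\to\infty$. Forbidding repeated indices within a tuple conditions on an event of probability bounded below, so the results hold for that ensemble too.

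Put
$$U=E-xN,\qquad A=\sum_j\sigma_x^j,\qquad D=N-A\ge0 .$$
Up to a multiple of the identity, the Hamiltonian of [2] is
$$H(\tau)=\tau U+(1-\tau)D=\tau(U+\Gamma D),\qquad \Gamma=\frac{1-\tau}{\tau}. \tag{1}$$
A *schedule* is a nondecreasing absolutely continuous function $\tau(t)$ with $\tau(0)=0$ and $\tau(T)=1$. The *linear* schedule is $\tau=t/T$. The state $\Psi$ starts in the uniform superposition $|+\rangle$, evolves under $H(\tau(t))$, and is measured in the computational basis.

We call $-U_\sigma/N$ the *depth* of $\sigma$. Define
$$J(v)=v+(x-v)\ln(1-v/x),\qquad 0\le v\le x,$$
so that $J(x)=x$. Let $u_{\max}$ be the largest $v\le x$ with $J(v)\le\ln2$, and put
$$u(\eta)=\max\{v\le u_{\max}:\ J(v)\le\eta\}.$$
By Lemma 2(a) below, $u(\eta)$ is, at large $K$, the depth of the best of $e^{\eta N}$ random strings.

**Theorem 1.** *For all $x,\varepsilon_0>0$ there is $K_0$ such that the following holds whp for each $K\ge K_0$. For every $T=e^{\eta N}\ge1$, the output of the linear schedule satisfies*
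$$\big|E_\sigma/N-\big(x-u(\eta)\big)\big|\le\varepsilon_0$$
*with probability $1-o(1)$, uniformly in $T$.*

**Theorem 2.** *In the same setting, for every schedule of duration $T=e^{\eta N}\ge 1$, possibly depending on the instance, the output satisfies $E_\sigma/N\ge x-u(2\eta)-\varepsilon_0$ with probability $1-o(1)$.*

For $x<\ln2$ and large $K$, instances are satisfiable whp [13]. Given $\varepsilon>0$ and $K$ large enough, Theorem 1 says that a linear run with $1\le T\le e^{(x-\varepsilon)N}$ finds a solution with probability $o(1)$. A linear run with $T\ge e^{xN}$ violates at most $\varepsilon N$ clauses with probability $1-o(1)$.

## III. Passage of a level through a band

Consider a unit vector $\psi=(a,\xi)\in\mathbb C\oplus\mathbb C^n$ that obeys
$$i\psi'=TL(\tau)\psi,\qquad L=\begin{pmatrix}0&f^\dagger\\ f&B\end{pmatrix},\qquad B=B^\dagger,\quad T\ge1 . \tag{2}$$
For constant $f$ and a linear sweep over the whole real line, the survival probability is known exactly [14–16]. We need to allow nonlinear dependence on $\tau$, with bounds independent of $n$. We use a positive-commutator argument in the spirit of Kato and Mourre [17].

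Fix $0<\tau_*<\tau_2<\tau_1\le1$. All other quantities may depend on $N$, and $\Lambda\to\infty$. Assume that on $[0,\tau_1]$
$$\|B^{(j)}\|\le\Lambda,\quad \|f^{(j)}\|\le\omega\quad(0\le j\le3),\qquad -B'+\Lambda B^2\ge1. \tag{3}$$
The last inequality says that levels of $B$ near zero move downward. Assume also that on $[0,1/\Lambda]$ we have $B\ge1$ and $|a|\to1$ uniformly.

**Lemma 1.** *(i) If $\Lambda^6T\omega^2\to0$, then $|a|\to1$ in measure on $[0,\tau_2]$.*

*(ii) Let $0<\nu\le1/\Lambda$ and $\rho(\tau)=\|(B+i\nu)^{-1}f\|^2$. Suppose that*
$$\omega\le\nu^2,\qquad T\omega^2\nu^4\ge1,\qquad \int_0^{\tau_*}\rho\,d\tau\ge\Lambda^3\omega^2 .$$
*Then $a\to0$ and $\|1_{\{B\ge2\nu\}}\xi\|\to0$ in measure on $[\tau_*,\tau_2]$.*

In the proof, $C$ is an absolute constant. We use the Davis–Kahan bound [18]: if $X_1\ge b+\Delta$ and $X_2\le b$ are self-adjoint, with $\Delta>0$, then for every $V$
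$$\|V\|\le\|X_1V-VX_2\|/\Delta. \tag{4}$$

### A. An almost monotone quantity

We choose a window length $w$ and a scalar energy shift $\theta(\tau)$. In case (i), take $w=\Lambda^{-2}$ and $\theta=0$. In case (ii), put
$$\mu=\frac1{16}\int_0^{\tau_*}\rho,\qquad w=\frac1{T\omega\sqrt\mu},$$
and use both $\theta=0$ and $\theta(\tau)=-\mu+\frac18\int_0^\tau\rho$. Since $\rho\le\omega^2/\nu^2$ and $|\rho'|\le C\Lambda\omega^2/\nu^3$, the hypotheses of (ii) give
$$\begin{gathered}w\le\nu^4,\quad \frac1{Tw}\le\nu^3,\quad \frac1{T\nu}\le\omega w,\quad \Lambda Tw\omega^2\to0,\quad Tw\mu\to\infty,\\ |\theta|+|\theta'|\le\omega^2/\nu^2\le\nu^2,\qquad w|\theta''|\le C\omega^2 .\end{gathered}\tag{5}$$

The vector $\psi_\theta=(a_\theta,\xi_\theta)=e^{-iT\int_0^\tau\theta}\psi$ solves (2) with $L+\theta$. For $\tau\le\tau_2$, $0<s\le w$ and $I=[\tau,\tau+s]$, define
$$\Theta_s(\tau)=\iint_{I^2}\frac{\operatorname{Im}\langle\psi_\theta(t')|\psi_\theta(t)\rangle}{t-t'}\,dt\,dt'=-\pi\langle 1_I\psi_\theta|\operatorname{sgn}p\,|1_I\psi_\theta\rangle_{L^2(\mathbb R)} . \tag{6}$$
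Here $p=(i/T)\partial_t$ is the frequency, and the second form is the Fourier representation of the Hilbert transform. In particular $|\Theta_s|\le\pi s$. Applying $\partial_t+\partial_{t'}$ to the integrand gives the exact identity
$$\frac{\Theta_s'}T=-\operatorname{Re}\iint_{I^2}\Big\langle\psi_\theta(t')\Big|\frac{(L+\theta)(t)-(L+\theta)(t')}{t-t'}\Big|\psi_\theta(t)\Big\rangle\,dt\,dt' . \tag{7}$$

Put
$$\alpha_s=\int_Ia_\theta,\qquad \zeta_s=\int_I\xi_\theta,\qquad z_s=\|\zeta_s\|+\frac1s\int_0^s\|\zeta_{s'}\|\,ds' .$$
Let $Z=\sup_{s\le w}\|\zeta_s\|_{L^2[0,\tau_2]}$, so that $\|z_s\|_{L^2[0,\tau_2]}\le2Z$.

In the terms of (7) containing $B$ or $f$, integrate by parts so that $\xi_\theta$ is replaced by its primitive. In the term containing $\theta$, replace the difference quotient by $\theta'(\tau)$. With all coefficients evaluated at $\tau$, this gives
$$\frac{\Theta_s'}T\ge-\langle\zeta_s|B'|\zeta_s\rangle-\theta'\big(|\alpha_s|^2+\|\zeta_s\|^2\big)-C\big(\Lambda wz_s^2+\omega wz_s+\omega^2w^2\big).$$
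Integrating the equation for $\xi_\theta$ over $I$ shows that $e_s=B\zeta_s+f\alpha_s$ satisfies
$$\|e_s\|\le 2/T+C\big(\Lambda w+\sup(|\theta|+|\theta'|)\big)z_s+\omega w^2 .$$
From (3) and the definition of $\rho$,
$$-\langle\zeta_s|B'|\zeta_s\rangle\ge\|\zeta_s\|^2-2\Lambda\omega^2w^2-2\Lambda\|e_s\|^2,\qquad \rho|\alpha_s|^2\le2\|\zeta_s\|^2+2\nu^{-2}\|e_s\|^2 .$$
In case (ii), (5) gives $\nu^{-2}\|e_s\|^2\le C(\nu^2z_s^2+\omega^2w^2)$. Also $\omega wz_s\le z_s^2/\Lambda+\Lambda\omega^2w^2$. Hence, for each of our choices of $w$ and $\theta$,
$$\Theta_s'/T\ge\tfrac12\|\zeta_s\|^2-o(1)\,z_s^2-C\Lambda(\omega^2w^2+T^{-2}). \tag{8}$$
Integrate over $[0,\tau_2]$ and take the supremum over $s$:
$$Z^2\le C\big(w/T+\Lambda\omega^2w^2+\Lambda/T^2\big). \tag{9}$$
Finally, $a'=-iT\langle f|\xi\rangle$. One more integration by parts, with $\theta=0$, gives
$$\|a(\cdot+s)-a\|_{L^2[0,\tau_2]}\le CT\omega Z\qquad(s\le w). \tag{10}$$

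### B. Survival

In case (i), the square of the right side of (10) is at most $C\Lambda T\omega^2$. Any shift is a sum of at most $\lceil\Lambda^2\rceil$ shifts of length at most $w$. Therefore
$$\iint_{[0,\tau_2]^2}|a(t)-a(t')|^2\,dt\,dt'\le C\Lambda^5T\omega^2=o(1/\Lambda).$$
Restricting $t'$ to $[0,1/\Lambda]$, where $|a|\to1$, proves (i).

### C. Capture

In case (ii), (9) gives $Z^2\le Cw/T$. By (5) and (10), the quantity $w^{-1}\int_0^w|a(\tau+s)-a(\tau)|^2ds$ tends to zero uniformly outside a set of $\tau$ of measure $o(1/\Lambda)$. Call the remaining $\tau$ *regular*.

Use the nonzero shift $\theta$, and let $I=[\tau,\tau+w]$. At a regular $\tau$, the function $a_\theta$ on $I$ is within $o(\sqrt w)$ in $L^2$ of a plane wave of modulus $|a(\tau)|$ and frequency $\theta(\tau)$. This uses $Tw^2\sup|\theta'|\to0$. If $|\theta(\tau)|\ge\mu/2$, then $Tw|\theta(\tau)|\to\infty$. So only an $o(1)$ fraction of the truncated wave has frequency of the opposite sign.

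On $[0,1/\Lambda]$ we have $\rho\le\omega^2$, and hence $\theta\le-\mu/2$. At a regular point there, $\Theta_w=\pi w(1-o(1))$. By (8), $\Theta_w$ can afterwards decrease by only $o(w)$. Thus, for all $\tau\in[\tau_*,\tau_2]$,
$$\|1_{\{p>0\}}1_I\psi_\theta\|^2=o(w). \tag{11}$$
On this interval $\theta\ge\mu$. So (11) forces $a(\tau)\to0$ at regular points.

For the last assertion, let $\kappa$ be a fixed smooth bump function rescaled to $I$. The equation for $\xi_\theta$ and (5) give
$$\|(p-B(\tau))\kappa\xi_\theta\|_{L^2}=o(\nu\sqrt w).$$
On the range of $1_{\{p\le0\}}1_{\{B(\tau)\ge\nu\}}$ we have $|p-B(\tau)|\ge\nu$. Using (11) and then letting $\kappa$ approach $1_I$, we get
$$\int_I\|1_{\{B(\tau)\ge\nu\}}\xi(t)\|^2dt=o(w).$$
By (4), $\|1_{\{B(t)\ge2\nu\}}1_{\{B(\tau)<\nu\}}\|\le\Lambda w/\nu\to0$ for $t\in I$. This proves (ii). ∎

## IV. Landscapes at large $K$

Let $q=N^{-1}\sum_j\sigma_j$, and let $h$ be the binary entropy in nats. Distances are Hamming distances. For $0<\delta<\min(x,1)$, let $\mathcal L$ be the set of strings of depth at least $\delta$.

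**Lemma 2.** *Each statement below holds whp once $K$ is large enough in terms of $x$ and the parameters given in it.*

*(a) The average of $U$ over all strings is at most $\sqrt N$. For all $v\in[0,x]$, at most $N^22^Ne^{-J(v)N}$ strings have depth at least $v$. Given $v\in(0,u_{\max})$ and $\delta$, at least $2^Ne^{-(J(v)+\delta)N}$ strings do.*

*(b) There are $C_1,C_2$ depending only on $x$ such that $U\le N$ implies $|q|\le C_1/K$, and $|q|\le C_1/K$ implies $U\le C_2N$.*

*(c) Given $v\in(0,x)$, let $m=\lceil2/J(v)\rceil$ and choose $R\in(0,1/4)$ with $h(R)\le J(v)/2$. Given $r\in(0,R)$, no ball of radius $RN$ contains $m$ strings of depth at least $v$ at mutual distances at least $rN$. Consequently each such ball contains at most $me^{h(r)N}$ strings of depth at least $v$.*

*(d) Given $\delta$, every product measure with means $\bar\sigma_j\in[-1+\delta,1-\delta]$ and $\sum_j\bar\sigma_j=0$ has $\mathbb E\max(U,0)\le3\delta N$.*

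*(e) Given $\delta$, there is a function $F$ with $1\le F\le e^{\delta N}$ and $AF\le(\delta+1-1_{\mathcal L})NF$ pointwise.*

Part (c) is the analogue for sparse clauses of the cluster estimate in [12]. Applying $2|\psi_\sigma\psi_{\sigma'}|\le|\psi_\sigma|^2F_{\sigma'}/F_\sigma+|\psi_{\sigma'}|^2F_\sigma/F_{\sigma'}$ to each edge of the cube turns (e) into the operator inequalities
$$\pm A\le(\delta+1-1_{\mathcal L})N,\qquad D\ge(1_{\mathcal L}-\delta)N. \tag{12}$$

The rest of the argument is deterministic. We fix $u\in(0,u_{\max})$, then a small $\varepsilon$ with $u+7\varepsilon<u_{\max}$, then a small $\delta$, and then a large $K$. Constants $c,C>0$ depend only on $x,u,\varepsilon$. The letter $\Lambda$ denotes a quantity $e^{\delta'N}$, where $\delta'>0$ may change between occurrences and tends to zero with $\delta$. It absorbs polynomial factors. We write
$$\Gamma_k=u+k\varepsilon,\qquad \tau_k=\frac1{1+\Gamma_k}\quad(k\ge1),\qquad \omega_0=e^{-J(u)N/2}.$$
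Note that $\tau_5<\tau_4<\dots<\tau_1$.

## V. The metastable state

### A. Filling the deep wells

Put
$$\tilde U=\max(U,-uN),\qquad W=\tilde U-U,\qquad \tilde H=H+\tau W .$$
Let $\lambda$ and $\phi>0$ be the ground energy and normalized ground state of $\tilde H$. Let $\Pi$ project onto its eigenvalues at most $\sqrt\delta N$.

By (12), $\tilde U\ge-uD-C\delta N$. On $[0,\tau_1]$ we have $1-\tau-\tau u\ge c$. Together with the trial state $|+\rangle$, this gives
$$\tilde H\ge cD-C\delta N,\qquad -C\delta N\le\lambda\le2\tau\sqrt N. \tag{13}$$

**Lemma 3.** *On $[0,\tau_1]$, the gap of $\tilde H$ is at least $1/\Lambda$. Moreover $\phi\le\Lambda2^{-N/2}$ everywhere, $\phi\ge2^{-N/2}/\Lambda$ on $\mathcal G=\{U\le N\}$, and*
$$\|W\Pi\|\le\Lambda\omega_0,\qquad \langle\phi|W|\phi\rangle\le\Lambda\omega_0^2 . \tag{14}$$

*Proof. Upper bounds.* Let $\psi\ge0$ be a unit vector with $\tilde H\psi\le\sqrt\delta N\psi$ pointwise. Then $A\psi\ge(1-C\sqrt\delta)N\psi$ outside $\mathcal L$, and $A\psi\ge cN\psi/2$ on $\mathcal L$.

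Put $G=\psi^2/F$. By Cauchy–Schwarz, $(A\psi)^2\le(AF)(AG)$. Lemma 2(e) then gives $DG\le C\sqrt\delta NG$ everywhere. The kernel of $e^{-\beta D}$ is positive and $\sum G\le1$, so
$$G\le e^{C\beta\sqrt\delta N}e^{-\beta D}G\le e^{C\beta\sqrt\delta N}\Big(\frac{1+e^{-2\beta}}2\Big)^N .$$
Taking $\beta=\delta^{-1/4}$ yields $\psi\le\Lambda2^{-N/2}$.

The off-diagonal entries of $\tilde H$ are nonpositive. So this bound applies to the modulus of any real unit eigenvector in the range of $\Pi$, and to its normalized positive and negative parts. By (13) and the min-max principle, $\Pi$ has rank at most $\Lambda$. Lemma 2(a) now gives (14).

*A heat kernel bound.* Let $\sigma,\sigma'$ have $q=0$. Consider independent spins that flip at rate $1-\tau$, conditioned to go from $\sigma$ to $\sigma'$ in time $\beta$. At time $t$ their means are
$$\frac{\rho_1\sigma_j+\rho_2\sigma_j'}{1+\rho_1\rho_2\sigma_j\sigma_j'},\qquad \rho_1=e^{-2(1-\tau)t},\quad\rho_2=e^{-2(1-\tau)(\beta-t)} .$$
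This is an odd, hence linear, function of $(\sigma_j,\sigma'_j)$. So the means sum to zero.

Lemma 2(d) applies unless $t$ is within $C\delta$ of an endpoint. For the remaining times, concentration of $q$ and Lemma 2(b) give $\mathbb E\tilde U\le CN$. The Feynman–Kac formula and Jensen's inequality yield
$$e^{-\beta\tilde H}(\sigma,\sigma')\ge\Big(\frac{1-e^{-2(1-\tau)\beta}}2\Big)^Ne^{-C\beta\delta N}\ge2^{-N}/\Lambda .$$

A string in $\mathcal G$ is at distance $k\le C_1N/K$ from a nearest string with $q=0$. On all $k!$ shortest paths between them, $U\le C_2N$. These paths contribute at least $e^{-C\delta N}((1-\tau)\delta)^k\ge1/\Lambda$ to $e^{-\delta\tilde H}$. Thus $P=e^{-(\beta+2\delta)(\tilde H-\lambda)}$ satisfies
$$P(\sigma,\sigma')\ge2^{-N}/\Lambda\qquad(\sigma,\sigma'\in\mathcal G). \tag{15}$$

*Lower bounds.* Suppose that $\psi$ as above also has $\langle\tilde U\rangle\le3\sqrt N$. By Markov's inequality it has weight at least $c$ on $\mathcal G$. The pointwise bound then gives $\sum_{\mathcal G}\psi\ge2^{N/2}/\Lambda$. By (13) this applies to $\phi$, and $\phi=P\phi$ gives the stated lower bound.

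For $\tau\le N^{-2}$ we have $\|\tilde H-D\|=O(1/N)$, so the gap $\Delta$ exceeds 1. Otherwise we may suppose $\Delta\le N^{-2}$. Write a real first excited state as $\psi_+-\psi_-$, with $\psi_\pm\ge0$ of disjoint support. Both normalized parts have energy at most $\lambda+\Delta$, so the preceding paragraph applies to them. By (15),
$$\langle\psi_+|P|\psi_-\rangle\ge\|\psi_+\|\|\psi_-\|/\Lambda .$$
The eigenvalue equation and $P\le1$ bound the left side by $(\beta+2\delta)\Delta\|\psi_\pm\|^2$, for either sign. Hence $\Delta\ge1/\Lambda$. ∎

### B. Reduction to one level and a band

Take the linear schedule. Put $Q=1-|\phi\rangle\langle\phi|$, $\Pi_1=\Pi Q$ and $\hat\lambda=\langle\phi|H|\phi\rangle\le\lambda$. Let $S$ be Kato's parallel transport [19]:
$$S'=\big(|\phi'\rangle\langle\phi|-|\phi\rangle\langle\phi'|\big)S,\qquad S(0)=1 .$$
Then $\psi=e^{iT\int\hat\lambda}S^\dagger\Psi$ obeys (2), with $|a|=|\langle\phi|\Psi\rangle|$ and
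$$Sf=-\tau QW\phi-i\phi'/T,\qquad SBS^\dagger=Q(H-\hat\lambda)Q. \tag{16}$$
We use $S$ to regard $f$, $B$ and $B'$ as objects on $\phi^\perp$.

**Lemma 4.** *The standing assumptions of Section III hold with $\omega=\Lambda(\omega_0+1/T)$.*

*Proof.* The gap bound and the contour integral for $|\phi\rangle\langle\phi|$ give $\|\phi^{(k)}\|\le C_k\Lambda^k$, with one $\Lambda$ for all $k$. This bounds the derivatives of $B$. For $X=W\phi$, the Landau–Kolmogorov inequality on a fixed interval states that
$$\|X^{(j)}\|_\infty\le C_k\|X\|_\infty^{1-j/k}\big(\|X\|_\infty+\|X^{(k)}\|_\infty\big)^{j/k}.$$
Taking $k=\lceil1/\delta\rceil$ gives $\|X^{(j)}\|\le\Lambda\omega_0$ for $j\le3$. This bounds the derivatives of $f$.

Let $\chi\perp\phi$ be a unit vector. By Lemma 3,
$$\|\Pi\chi\|\le\Lambda\|\Pi_1(\tilde H-\hat\lambda)\chi\|\le\Lambda(\|B\chi\|+\omega_0).$$
Suppose $\|B\chi\|\le1/\Lambda$, with $\Lambda$ large enough that $\|\Pi\chi\|=o(1)$. In the state $\chi$ we then have $\langle\tilde H\rangle\ge(\sqrt\delta-o(1))N$ and $\langle H\rangle\le o(N)$. So $\tau\langle W\rangle\ge\sqrt\delta N/2$. Since $W\le xN1_{\mathcal L}$, (12) gives $\langle D\rangle\ge c\sqrt\delta N$.

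Now $H'=(H-D)/\tau$. By (13), $\langle\phi|D|\phi\rangle\le C\delta N$, so
$$\hat\lambda'=\langle\phi|\tilde U-D|\phi\rangle+O(\Lambda\omega_0)\ge-C\delta N .$$
Differentiating $S$ contributes only $O(\Lambda\omega_0)$ to $\langle\chi|B'|\chi\rangle$, because $QH\phi=-\tau QW\phi$. Therefore
$$-\langle\chi|B'|\chi\rangle\ge(c\sqrt\delta-C\delta-o(1))N\ge1 .$$
For the other unit vectors $\chi$, enlarging $\Lambda$ makes $\Lambda\|B\chi\|^2\ge1+\|B'\|$. This proves (3).

For $\tau\le N^{-2}$, both $H$ and $\tilde H$ are within $O(1/N)$ of $D$. Also $\langle\Psi|H|\Psi\rangle=O(1/N)$, since $\|H'\|=O(N)$. The gap of $D$ is 2, so $B\ge1$ and $|a|\to1$ there. ∎

### C. Resonances

To apply Lemma 1(ii), we need many levels that couple to $\phi$ at the moment they cross it. Ground states of individual wells serve this purpose, because their positivity prevents cancellations.

**Lemma 5.** *There is $r_1>0$, depending only on $x$ and $u$, such that for $\max(e^{-r_1N},\omega_0)\le\nu\le1/N$,*
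$$\int_0^{\tau_5}\rho\,d\tau\ge\frac{e^{-J(u+6\varepsilon)N}}{\Lambda\nu}.$$

*Proof.* Take $m,R$ from Lemma 2(c) with $v=u/2$, and choose $r_1$ with $4mr_1\le\min(R,1/400)$. Let $\mathcal S$ be the set of strings of depth at least $u/2$, and let $d$ denote the distance to $\mathcal S$. A *well* is a connected component of $\{d\le r_1N\}$.

Every well lies in a ball of radius $4mr_1N$. Otherwise a path in it would meet the spheres of radii $\lceil4jr_1N\rceil$, $0\le j<m$, about its starting point. The nearby points of $\mathcal S$ would contradict Lemma 2(c). The restriction of $A$ to a ball of radius $n\le N/2$ has norm at most $2\sqrt{nN}$ (see [12, Lemma 2.3]). So its restriction to a well has norm at most $N/10$.

Each well contains at most $\Lambda$ points of $\mathcal S$. By Lemma 2(a), at least $2^Ne^{-J(u+6\varepsilon)N}/\Lambda$ wells contain a string of depth at least $u+6\varepsilon$. Let $\mathcal C$ be one of them.

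The lowest eigenvalue of $H$ restricted to $\mathcal C$ exceeds $\hat\lambda$ at $\tau=0$. At $\tau_5$ it is at most $-\varepsilon\tau_5N<\hat\lambda$. It therefore equals $\hat\lambda$ at some $\tau_{\mathcal C}<\tau_5$. Let $\chi_{\mathcal C}\ge0$ be the corresponding unit eigenvector.

On $\mathcal C\setminus\mathcal S$, the eigenvalue equation and $\Gamma\ge u$ give $0.4N\chi_{\mathcal C}\le A\chi_{\mathcal C}$. By induction on $k$,
$$\|1_{\{d\ge k\}}\chi_{\mathcal C}\|\le4^{-k}. \tag{17}$$
By (13), $\tau_{\mathcal C}\langle\chi_{\mathcal C}|W|\chi_{\mathcal C}\rangle=\langle\chi_{\mathcal C}|\tilde H|\chi_{\mathcal C}\rangle-\hat\lambda\ge cN$. In particular $\tau_{\mathcal C}$ is bounded away from zero. Since $\chi_{\mathcal C}\ge\chi_{\mathcal C}^2$, Lemma 3 gives
$$\langle\chi_{\mathcal C}|W\phi(\tau)\rangle\ge2^{-N/2}/\Lambda\qquad(\tau\le\tau_1).$$
The same bound holds with $QW\phi$ in place of $W\phi$. Indeed, the difference is at most $\Lambda2^{-N/2}e^{h(R)N/2}\omega_0^2$, and $h(R)<J(u)$.

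Fix $\tau$. Let $z$ be the sum of the $\chi_{\mathcal C}$ with $\tau_{\mathcal C}\in[\tau,\tau+\nu]$, and let $n(\tau)$ be their number. The vectors $z$ and $\phi'$ are real, so (16) gives
$$|\langle Qz|f\rangle|\ge n2^{-N/2}/\Lambda .$$
Distinct wells are disjoint and nonadjacent. Hence the part of $(H-\hat\lambda)z$ inside the wells has norm at most $\Lambda\nu\sqrt n$. By (17), the part outside has norm at most $e^{-r_1N}\sqrt n$. With (14) we obtain $\|(B-i\nu)Qz\|\le\Lambda\nu\sqrt n$.

Cauchy–Schwarz now gives $\rho(\tau)\ge n(\tau)2^{-N}/(\Lambda\nu^2)$. Each selected well contributes $\nu$ to $\int_0^{\tau_5}n\,d\tau$, which proves the lemma. ∎

## VI. Evolution of the macroscopic variables

Flipping a spin changes $U$ and $\tilde U$ by at most its degree. So $\|[U,A]\|$ and $\|[\tilde U,A]\|$ are at most $KM=O(N)$, and the operators $U/N$ and $A/N$ almost commute.

Consider a fixed expression built from these two operators by sums, products and continuous functions of self-adjoint elements. Its *symbol* is obtained by substituting numbers $y$ for $U/N$ and $\ell$ for $A/N$. Put
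$$\Omega=\{(y,\ell):\ y\ge-x,\ \ |\ell|\le1,\ \ |\ell|\le\delta\text{ whenever }y<-\delta\}.$$

**Lemma 6.** *If the symbol is nonnegative on $\Omega$, the real part of the expectation in any state is at least $-o(1)$. This is uniform in continuous parameters that range over a compact set.*

*Proof.* Take any sequence of instances satisfying Lemma 2, with convergent parameters. Pass to the $C^*$-algebra of bounded matrix sequences modulo null sequences. There $U/N$ and $A/N$ commute. By (12), $\pm A/N\le\delta+k(U/N)$ for every continuous $k\ge1_{[-\delta,\infty)}$. So their joint spectrum lies in $\Omega$, and the expression is a positive element. ∎

Let $g$ be smooth, with $g'$ of compact support. For each operator $Y(\Gamma)$ used below, Fourier's and Duhamel's formulas give
$$\partial_\Gamma g(Y)=g'(Y)\,\partial_\Gamma Y+O(\|[Y,\partial_\Gamma Y]\|)=g'(Y)\,\partial_\Gamma Y+O(1/N). \tag{18}$$
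If $Y$ commutes with $H$, then $\langle g(Y)\rangle$ changes only through (18). The accumulated error over a bounded range of $\Gamma$ is $O(1/N)$, however large $T$ is.

**Lemma 7.** *For every schedule:*

*(a) the output has depth at least $-\sqrt\delta$ with probability $1-o(1)$;*

*(b) if $T\le e^{(J(u)-\varepsilon)N/2}$, then $\langle W\rangle=o(N)$ when $\Gamma=\Gamma_2$;*

*(c) if $\langle W\rangle=o(N)$ at some $\Gamma_0\in[\Gamma_2,\Gamma_3]$, then the output has depth less than $\Gamma_5$ with probability $1-o(1)$.*

*Proof.* (a) Put $G=U+\Gamma D$. Since $\Gamma$ decreases and $D\ge0$, we have $\langle G\rangle\le\langle+|U|+\rangle\le\sqrt N$ throughout.

Gross's logarithmic Sobolev inequality [20] says that the entropy of $|\psi|^2$ relative to the uniform measure is at most $\langle\psi|D|\psi\rangle$. Using Lemma 2(a) and $J(v)\ge v^2/2x$, for any fixed $\Gamma_0$ and large $N$ we get
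$$G(\Gamma_0)\ge-\Gamma_0\ln\Big(2^{-N}\sum_\sigma e^{-U_\sigma/\Gamma_0}\Big)\ge-xN/\Gamma_0 .$$
Let $g$ decrease from 1 to 0 on $[\sqrt\delta/2,\sqrt\delta]$. By Markov's inequality, $\langle g(G/N)\rangle\ge1-3x/(\Gamma_0\sqrt\delta)$ at $\Gamma_0$.

The derivative with respect to $-\Gamma$ has symbol $-g'\cdot(1-\ell)\ge0$. So the bound persists down to $\Gamma=0$, up to $o(1)$. As $\Gamma_0$ is arbitrary, (a) follows.

(b) Repeat the argument with $\tilde G=\tilde U+\Gamma D$, stopping at $\Gamma_2$. For large $\Gamma_0$, the operators $g(\tilde G/N)$ and $g(G/N)$ have the same symbol on $\Omega$. The range of $g(\tilde G/N)$ lies in that of $\Pi$. Hence $\|[H,g(\tilde G/N)]\|\le2\|W\Pi\|$, which adds an error $T\Lambda\omega_0=o(1)$. So $\|\Pi\Psi\|\to1$ at $\Gamma_2$, and (14) gives (b).

(c) Put $Y=(U-\Gamma A)/N$, and let $g$ decrease from 1 to 0 on $[-\Gamma_4-\varepsilon/2,-\Gamma_4]$. Consider $g(Y+\delta(\Gamma_0-\Gamma))$.

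At $\Gamma_0$, its symbol can be nonzero on $\Omega$ only if $y<-\delta$. Then $|\ell|\le\delta$, and hence $y\le-u-\varepsilon$. So the symbol is at most that of $W/(\varepsilon N)$, and the expectation is $o(1)$.

The derivative with respect to $-\Gamma$ has symbol $g'\cdot(\ell+\delta)$. Where $g'\ne0$ we have $y-\Gamma\ell<-\delta$, so either $y<-\delta$ or $\ell>0$. In both cases $\ell+\delta\ge0$. The expectation is therefore still $o(1)$ at $\Gamma=0$, which proves (c). ∎

## VII. Run time of QAA

### A. Lower bounds

By Lemma 7(b,c), every schedule with $T\le e^{(J(u)-\varepsilon)N/2}$ returns depth less than $u+5\varepsilon$, with probability $1-o(1)$.

For the linear schedule the same conclusion holds whenever
$$T\le e^{(J(u)-\varepsilon)N}. \tag{19}$$
Indeed, take $\varepsilon<J(u)/2$. The previous bound lets us assume $T\ge e^{J(u)N/4}$. Then
$$\Lambda^6T\omega^2\le\Lambda(T\omega_0^2+1/T)\to0,$$
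where, as usual, $\Lambda$ has been enlarged on the right. Lemmas 4 and 1(i) provide a time with $\Gamma\in[\Gamma_2,\Gamma_3]$ at which $|\langle\phi|\Psi\rangle|\to1$. There $\langle W\rangle=o(N)$, so Lemma 7(c) applies.

### B. Matching upper bound

Put $j=J(u+6\varepsilon)-J(u)$ and $\nu=e^{-2jN}$. Take $\varepsilon$ so small that $2j<r_1$ and $8j<J(u)$. We show that the linear schedule returns depth at least $u$, with probability $1-o(1)$, whenever
$$T\ge e^{(J(u)+8j)N}. \tag{20}$$

We may take $\omega=\Lambda\omega_0$. Then $\omega\le\nu^2$ and $T\omega^2\nu^4\ge1$. Lemma 5 gives $\int_0^{\tau_5}\rho\ge\omega_0^2e^{jN}/\Lambda$. For small $\delta$, Lemma 1(ii) therefore applies with $\tau_*=\tau_5$.

Thus, for $\tau\in[\tau_5,\tau_2]$ outside a set of measure $o(1)$, the state $\Psi$ is within $o(1)$ of the range of $P=1_{\{B<2\nu\}}\le Q$. Call these times *good*. We have
$$(\tilde H-\hat\lambda)\Pi_1P-\Pi_1PB=\tau\Pi_1WP .$$
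So (4) and Lemma 3 give $\|\Pi P\|\le\Lambda\omega_0$. Also $H-\hat\lambda$ differs from $0\oplus B$ by $o(1)$ in norm. At good times, therefore, $\Psi$ has weight $o(1)$ both on $\{\tilde H\le\sqrt\delta N\}$ and on $\{H\ge\delta N\}$.

On the part of $\Omega$ with $\ell>\delta$, the symbols of $H/N$ and $\tilde H/N$ coincide. Since $\delta<\sqrt\delta$, the two excluded spectral ranges overlap and cover this part. Lemma 6 gives
$$\langle\max(A/N-\delta,0)\rangle=o(1)\quad\text{at good times.} \tag{21}$$

Choose a good time with $\Gamma_0\in[\Gamma_4,\Gamma_5]$. Let $Y=(U-\Gamma A)/N=H/(\tau N)-\Gamma$, and let $g$ decrease from 1 to 0 on $[-\Gamma_4+\varepsilon/2,-\Gamma_3]$. At $\Gamma_0$, the expectation of $g(Y-\delta(\Gamma_0-\Gamma))$ is $1-o(1)$. Its derivative with respect to $-\Gamma$ has symbol $g'\cdot(\ell-\delta)$.

For $\Gamma\in[\Gamma_2,\Gamma_0]$, the total loss is $o(1)$ by (21). For $\Gamma\le\Gamma_2$, the condition $g'\ne0$ implies $y\le-\varepsilon+\delta\Gamma_0<-\delta$. Then $\ell\le\delta$, and the symbol is nonnegative. So the expectation is still $1-o(1)$ at $\Gamma=0$. With that probability, the output has depth at least $\Gamma_3-\delta\Gamma_0\ge u$.

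### C. Proof of Theorems 1 and 2

Apply these bounds to the finitely many multiples $u$ of $\varepsilon_0/4$ in $(0,u_{\max})$, with one sufficiently small $\varepsilon$. The function $J$ is continuous and strictly increasing, and $j\to0$ with $\varepsilon$.

A grid point between $u(\eta)+\varepsilon_0/4$ and $u(\eta)+\varepsilon_0/2$ satisfies (19), and bounds the depth from above. If there is none, then $u(\eta)+\varepsilon_0/2\ge u_{\max}$. In that case Lemma 2(a) shows that no string has depth above $u(\eta)+\varepsilon_0$.

A grid point between $u(\eta)-\varepsilon_0/2$ and $u(\eta)-\varepsilon_0/4$ satisfies (20), and bounds the depth from below. If there is none, then $u(\eta)\le\varepsilon_0/2$, and Lemma 7(a) suffices. This proves Theorem 1.

The first argument, with $2\eta$ in place of $\eta$ and the bound for general schedules, proves Theorem 2. All estimates hold along arbitrary sequences of run times and schedules, which gives the uniformity. ∎

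## VIII. Conclusion

At large $K$ the satisfiability threshold is $\gamma_c\sim2^{K-1}\ln2$ [13]. For a fixed ratio $\gamma/\gamma_c$, Theorem 1 identifies the exponent of the time that linear QAA needs to approach the ground-state energy density:
$$\eta=\min(\gamma/\gamma_c,\,1)\,\ln2 .$$
Here we take $N\to\infty$, then $K\to\infty$, and then let the accuracy tend to zero. The cost $2^N$ anticipated in [2] is reached at the satisfiability transition. Below it, the cost is the inverse fraction of strings that are near-solutions. No refinement of the landscape description can change this exponent in either direction.

The theorems have four limitations:

- They concern one run. The $o(1)$ probabilities are not shown to be exponentially small, so many repetitions of a short run are not covered.
- The upper bound gives an energy density. It does not assert that the output satisfies every clause.
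- Theorem 2 is not claimed to be sharp.
- We give no explicit $K_0$, and we do not treat positive 1-in-$K$ SAT.

## Appendix: Proof of Lemma 2

A clause is violated by $\sigma$ with probability
$$2^{-K}\big[(1+q)^K+(1-q)^K\big]\ge p:=2^{1-K}.$$
Whp at most $\sqrt N$ clauses contain a repeated index.

**(a)** The last observation bounds the average of $U$. The upper bound on the counts follows from Chernoff's and Markov's inequalities, with a union bound over the $O(N)$ energies.

For the lower bound we use the second moment method, as in [13]. Let $X$ count the strings with $q=0$ and $E\le k=\lfloor(x-v')N\rfloor$, where $v'$ is slightly larger than $v$. Let
$$b=\min_{0<z\le1}z^{-k}\big(1-p(1-z)\big)^M=e^{-(J(v')+o_K(1))N}.$$
Each string with $q=0$ is counted with probability between $b/(M+1)$ and $b$.

Two such strings with overlap $s$ both violate a clause with probability $p_2=p2^{-K}[(1+s)^K+(1-s)^K]$. Chernoff's bound with the same $z$ shows that both are counted with probability at most $b^2e^{2M(p_2-p^2)}$.

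Choose $r\in(0,1/2)$ with $2h(r)<\ln2-J(v')$. For $|s|\le1-2r$ and large $K$,
$$2M(p_2-p^2)\le2xK^2(1-r)^{K-2}s^2N\le s^2N/2 .$$
The fraction of pairs with overlap $s$ is at most $\mathrm{poly}(N)e^{-s^2N/2}$. Pairs with $|s|>1-2r$ contribute at most $2e^{h(r)N}\mathbb EX\le(\mathbb EX)^2$ to the second moment. Hence $\mathbb EX^2\le\mathrm{poly}(N)(\mathbb EX)^2$, and $X\ge\mathbb EX/2$ with probability at least $1/\mathrm{poly}(N)$.

The $\lceil\mathbb EX/2\rceil$-th smallest energy changes by at most 1 when one clause is changed. By the bounded differences inequality, it is whp at most $k+N^{2/3}\le(x-v)N$.

**(b)** Chernoff's bound gives $\frac12\mathbb EE_\sigma-N\le E_\sigma\le2\mathbb EE_\sigma+N$, except with probability $2e^{-N}$. So whp this holds for all $\sigma$. Both claims follow from
$$1+\tbinom K2q^2\le\tfrac12\big[(1+q)^K+(1-q)^K\big]\le e^{K|q|}.$$

**(c)** By (b), it suffices to consider strings with $|q|\le C_1/K$. Two of them at distance between $rN$ and $N/2$ both violate a clause with probability at most $4\cdot2^{-K}(1-r+C_1/K)^K=o_K(1)\,p$.

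For $m$ such strings, the number of clauses violated by at least one is therefore binomial with mean at least $(mx-o_K(1))N$. It is at most $m(x-v)N$ with probability at most $e^{-(mJ(v)-o_K(1))N}$. There are at most $2^Ne^{mh(R)N}$ choices of the ball and the strings. Since $m(J(v)-h(R))\ge1>\ln2$, the union bound tends to zero. The final assertion follows by taking a maximal $rN$-separated subset.

**(d)** Up to $\sqrt N$, the mean energy under the product measure is
$$\sum_{\text{clauses}}\Big[\prod_j\frac{1+\bar\sigma_j}2+\prod_j\frac{1-\bar\sigma_j}2\Big],$$
where the products run over the $K$ entries of the clause. For fixed $\bar\sigma$, the terms are independent, have mean $p$, and are at most $2(1-\delta/2)^K$. So the sum exceeds $(x+\delta/2)N$ with probability at most $\exp[-c\delta^2(1-\delta/2)^{-K}N]$.

This permits a union bound over a $4^{-K}$-net, in the maximum norm, of at most $e^{2KN}$ admissible vectors $\bar\sigma$. Passing to the net changes the sum by at most $MK4^{-K}\le\delta N/4$. Hence $\mathbb EU\le\delta N$ for all admissible measures.

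Now take $m,R$ from (c) with $v=\delta$, and put $p_0=\min(\delta,R)/2$. Each admissible measure is obtained from another product measure by flipping every spin with probability $p_0$. These flips stay within distance $RN$ with probability $1-o(1)$. They produce any given string with probability at most $e^{-p_0N}$. By (c) with $h(r)<p_0/2$, the set $\mathcal L$ has measure $o(1)$. So $\mathbb E\max(-U,0)\le2\delta N$, and (d) follows.

**(e)** Again use (c) with $v=\delta$. Let $\mathcal Z$ be a maximal $rN$-separated subset of $\mathcal L$, and let $d$ be the distance to $\mathcal Z$. Put $n=\lceil rN\rceil$ and
$$F=(2/\delta)^{\max(n-d,\,0)} .$$
If $d(\sigma)>n$, then $AF=NF$ at $\sigma$.

Otherwise, a flip fails to increase $d$ only if it moves toward a point of $\mathcal Z$ within distance $n+1$. By (c) there are fewer than $m$ such points, and hence at most $m(n+1)$ such flips. Each multiplies $F$ by at most $2/\delta$. The other flips do not increase $F$. On $\mathcal L$, where $d<n$, they multiply it by $\delta/2$.

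Choosing $r$ so small that $2m(n+1)/\delta\le\delta N/2$ and $(2/\delta)^n\le e^{\delta N}$ proves (e). ∎
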